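# Locating the Boundary of a Second-Order Jump-Diffusion Model Using Gamma Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gamma kernel must be anchored at the lower end $\ell$ of the state space. In a second-order jump-diffusion model only time averages of the state are observed, and these keep away from $\ell$. This paper determines how accurately $\ell$ can be recovered. For a square-root boundary with Feller index $\nu\in(0,2)$ and $n$ high-frequency observations at spacing $\Delta$, the optimal rate is $n^{-1/2}\Delta^{1-\nu/2}$. It is attained, with a normal limit, by an explicit function of three Gamma kernel sums that requires no knowledge of the drift, the volatility, the jumps or $\nu$. The lower bound holds because averaging makes the Fisher information for $\ell$ finite, of exact order $n\Delta^{\nu-2}$. Point observations give the faster rate $n^{-1/\nu}$. Thus integration, which loses no information about the volatility of an elliptic diffusion, changes the rate of convergence at a boundary.

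## 1. Introduction

Jump-diffusions describe interest rates, variances and velocities, but the recorded quantity is often their accumulation over time. This leads to the second-order jump-diffusion model
$$
\begin{cases}
dY_t=X_t\,dt,\qquad Y_0=0,\\
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_{\mathscr E}c(X_{t-},z)\,\tilde p(dt,dz),
\end{cases}\tag{1.1}
$$
where $W$ is a Brownian motion, $\mathscr E=\mathbb R\setminus\{0\}$, and $\tilde p$ is a compensated Poisson measure with intensity $f(z)\,dz\,dt$. One observes $Y_\Delta,\dots,Y_{n\Delta}$ over the span $T=n\Delta$. Equivalently, one observes the averages $\widetilde X_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\Delta$.

For the model without jumps, Gloter [8] and Ditlevsen and Sørensen [5] studied parametric estimation, while Nicolau [16] and Comte, Genon-Catalot and Rozenholc [4] studied nonparametric estimation. For (1.1), Song and Wang [22] proposed local linear estimators with the Gamma kernels of Chen [3], which Gospodinov and Hirukawa [11] had applied to spot rates. The attraction of these kernels is that their support can match a state space $[\ell,\infty)$. The value $\ell=0$ is taken for granted, although shifted square-root models, for instance, put the floor elsewhere (Brigo and Mercurio [2]). We therefore ask: *how accurately can $\ell$ be located from integrated observations?*

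Earlier work suggests two answers. Gloter and Gobet [9] proved that, under ellipticity, averages and point values carry the same asymptotic information about a volatility parameter. The boundary is such a parameter when $\sigma^2(x)\approx2a(x-\ell)$. One might then expect $n^{-1/\nu}$, the classical rate for an endpoint where the density behaves like $(x-\ell)^{\nu-1}$ with $\nu<2$ (Hall [12], Smith [21]).

On the other hand, an average is close to $\ell$ only if the path stays there for a whole interval. This effect is known in particle tracking as motion blur (Mortensen, Flyvbjerg and Pedersen [15]). An endpoint blurred by Gaussian noise can be estimated only at a logarithmic rate (Goldenshluger and Tsybakov [10]).

The answer lies strictly between the two. Let $N=n\Delta^\nu$, the order of the number of observations within distance $\Delta$ of the boundary.

| Procedure | Order of the error |
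|---|---|
| smallest average | at least $\Delta/\log N$ |
| best estimator based on averages | $\Delta N^{-1/2}$ |
| smallest point value, if it were observed | at most $\Delta N^{-1/\nu}=n^{-1/\nu}$ |

The middle row is our main result, and the other two are benchmarks. The closest work on square-root processes known to us, from Overbeck [18] to Ning [17], observes the state directly and treats the boundary as known.

Several of our tools have precedents. Girard, Guillou and Stupfler [6] estimate an endpoint from independent data through ratios of high-order moments that cancel the unknown tail index. Our ratios use the self-similarity of the process instead. The limit theory follows the pattern of Jacod [13] for approximations of local time, with the argument of Rootzén [20] for stable convergence. The lower bound uses the decomposition of Pitman and Yor [19], in the form of Glasserman and Kim [7]. It also uses the averaging of scores over independent summands (Stam [23], Bobkov [1]) and, as in [9], the addition of hidden states to the data. No result of [22] is used.

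Section 2 gives the estimators and assumptions, and Section 3 the results. Section 4 concludes. Section 5 contains the proofs.

## 2. Boundary Estimators with Asymmetric Kernels and Assumptions

At the design point $x=0$, the Gamma kernel $K_{G(x/h+1,h)}$ equals $K_{G(1,h)}(u)=h^{-1}e^{-u/h}$ for $u\ge0$. Moving its anchor only multiplies it by a constant. With $\widetilde X_i^{(m)}=(Y_{(i+m)\Delta}-Y_{i\Delta})/(m\Delta)$, the sum
$$
S(m,h)=\sum_{i=0}^{n-4}\exp\big(-\widetilde X_i^{(m)}/h\big)=he^{-\ell/h}\sum_{i=0}^{n-4}K_{G(1,h)}\big(\widetilde X_i^{(m)}-\ell\big)
$$
can therefore be computed without knowing $\ell$.

Near a square-root boundary the process is nearly self-similar. Doubling both $m$ and $h$ multiplies $e^{\ell/h}S(m,h)$ by about $2^\nu$, so three scales determine $\ell$ and $\nu$. Fix $\eta>0$, take $h=\eta\Delta$, and put
$$
S_1=S(1,h),\qquad S_2=S(2,2h),\qquad S_3=S(4,4h),\qquad S_4=S(4,h).
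$$
The estimators are
$$
\hat\ell=4h\log\frac{S_2^2}{S_1S_3},\qquad
\hat\nu=\log_2\frac{S_1S_3^2}{S_2^3},\qquad
\hat a=\eta\,\operatorname{arcosh}^2\Big[\Big(\frac{S_1}{S_4}\Big)^{1/\hat\nu}\Big],\tag{2.1}
$$
with $\hat a=0$ when the last expression is undefined. The estimator $\hat\ell$ is equivariant: adding a constant to $X$ adds the same constant to $\hat\ell$.

We suppose that $\int|c(x,z)|f(z)\,dz$ is locally bounded in $x$, and write $b(x)=\mu(x)-\int c(x,z)f(z)\,dz$ for the drift between jumps. Let $F(y,du)$ be the rate of jumps from $\ell+y$ into $\ell+du$.

**Assumption 1.** The state space is $[\ell,\infty)$. There are $a>0$, $\nu\in(0,2)$ and $C$ such that, for all $y\ge0$,
$$
|b(\ell+y)-a\nu|\le Cy,\qquad|\sigma^2(\ell+y)-2ay|\le Cy^2 .
$$

**Remark 1.** This replaces the Lipschitz condition on $\sigma$ in [22], which excludes square-root models. Away from $\ell$ it requires only linear growth.

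**Assumption 2.** The measures $F(y,\cdot)$ are carried by $[0,\infty)$. There are $\beta\in[0,1)$ and $q\in(0,1)$ such that, for all $y\geq0$,
$$
\int\Big(1\wedge\frac{|u-y|}{\epsilon}\Big)F(y,du)\le C(1+y)\epsilon^{-\beta}\quad(0<\epsilon\le1),\qquad
F(y,[0,\epsilon])\le C\epsilon\quad(0<\epsilon\le qy).
$$

**Remark 2.** The jumps may have both signs, depend on the state and have infinite activity. A bounded jump intensity gives $\beta=0$. The second condition limits the rate of jumps that land next to the boundary.

**Assumption 3.** $X$ is stationary and ergodic, $E|X_0|<\infty$, and $P(X_0\le\ell+y)\sim p_0y^\nu$ as $y\downarrow0$ for some $p_0>0$.

**Remark 3.** For a regular ergodic diffusion the last condition follows from Assumption 1 and the formula for the speed density. Assumptions 1–3 also hold for the stationary affine model
$$
dX_t=\{a\nu-\kappa(X_t-\ell)\}\,dt+\sqrt{2a(X_t-\ell)}\,dW_t+dL_t,\qquad\kappa>0,\tag{2.2}
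$$
where $L$ is zero or a compound Poisson process with positive jumps of finite mean. Indeed, if $\Phi$ is the Laplace exponent of $L$, then
$$
Ee^{-\lambda(X_0-\ell)}=(1+a\lambda/\kappa)^{-\nu}\exp\Big(-\int_0^\lambda\frac{\Phi(u)}{\kappa u+au^2}\,du\Big),
$$
and Karamata's Tauberian theorem applies.

**Assumption 4.** As $n\to\infty$, we have $\Delta\to0$, $N=n\Delta^\nu\to\infty$ and $N\delta_n^2\to0$, where
$$
\delta_n=\Delta^{1-\beta}+\Delta^{2-\nu}\log(1/\Delta).
$$
Moreover, one of the following holds:

(a) $T$ is fixed, which forces $\nu<1$;

(b) $T\to\infty$, with $T/\log(1/\Delta)\to\infty$ if $\nu=1$.

**Remark 4.** If $\beta<\nu/2$, then $N\delta_n^2\to0$ follows from the usual condition $n\Delta^2=O(1)$.

## 3. Large Sample Properties

Put
$$
r_n=\Delta N^{-1/2}=n^{-1/2}\Delta^{1-\nu/2},\qquad
\Lambda_T^\epsilon=\frac1T\int_0^T\epsilon^{-\nu}e^{-(X_t-\ell)/(a\epsilon)}\,dt .
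$$
In case (b), let $\Lambda=p_0a^\nu\Gamma(\nu+1)$. In case (a), let $\Lambda$ be the $L^1$-limit of $\Lambda_T^\epsilon$ as $\epsilon\to0$, which is a local time at $\ell$. Lemma 2 shows that this limit exists and has mean $p_0a^\nu\Gamma(\nu+1)$. In particular $P(\Lambda>0)>0$.

**Theorem 1.** *Under Assumptions 1–4, conditionally on $\{\Lambda>0\}$,*
$$
\sqrt{N\Lambda}\,\Big(\frac{\hat\ell-\ell}{\Delta},\ \hat\nu-\nu,\ \hat a-a\Big)\xrightarrow{d}\mathcal N(0,V).
$$
*The matrix $V$ depends only on $(\nu,a,\eta)$, and $V_{11}>0$. Hence $\hat\ell-\ell$ has exact order $r_n$.*

For the lower bound we use model (2.2) with everything known except $\ell$. Call a function *regular* if it is smooth and bounded, with bounded derivatives of all orders. The Fisher information of the data about $\ell$ is
$$
I_n=\sup_\varphi\frac{\big(\partial_\ell E_\ell\,\varphi(\widetilde X_1,\dots,\widetilde X_n)\big)^2}{\operatorname{Var}_\ell\varphi(\widetilde X_1,\dots,\widetilde X_n)},
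$$
where the supremum is over regular $\varphi$ and $0/0=0$. It does not depend on $\ell$.

**Theorem 2.** *In model (2.2) with $0<\nu<2$, there is $C=C(\nu,a,\kappa)$ such that the following hold for all $n\ge1$ and $\Delta\le1/\kappa$.*

*(i) $I_n\le Cn\Delta^{\nu-2}=Cr_n^{-2}$.*

*(ii) For every estimator $\ell^*$ based on $Y_\Delta,\dots,Y_{n\Delta}$, every $\ell_0$ and every $\epsilon>0$,*
$$
\inf_{|\ell-\ell_0|\le r_n}P_\ell\big(|\ell^*-\ell|\le\epsilon r_n\big)\le C\sqrt\epsilon .
$$

*(iii) Under Assumption 4, $I_n\asymp n\Delta^{\nu-2}$.*

**Theorem 3.** *(i) Under Assumptions 1–4, $\min_{i<n}X_{i\Delta}-\ell=O_P(n^{-1/\nu})$ on $\{\Lambda>0\}$.*

*(ii) In model (2.2) under Assumption 4, there is $C$ such that $\min_{i\le n}\widetilde X_i-\ell\ge\Delta/(C\log N)$ with probability tending to one.*

**Remark 5.** By Theorems 1 and 2, $r_n$ is the optimal rate, and ignorance of the coefficients does not affect it. The conditioning in Theorem 1 is void in case (b). In case (a) it excludes paths that stay away from $\ell$. Those paths do not account for the lower bound, since the probability in Theorem 2(ii) tends to zero with $\epsilon$.

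**Remark 6.** A single point value already has infinite Fisher information about $\ell$. Averaging makes the information finite and multiplies the error by at least $N^{1/\nu-1/2}\to\infty$.

The boundary theory of [22] needs a positive, finite density at the boundary, which corresponds to $\nu=1$. In that case the rates are $\sqrt{\Delta/n}$ for averages and $1/n$ for point values, a loss of $\sqrt T$. For $\nu=1/2$ and $T=1$ they are $n^{-5/4}$ and $n^{-2}$. The ellipticity assumption in [9] therefore cannot be dropped.

**Remark 7.** As a by-product, $\hat a\hat\nu$ estimates the boundary drift $b(\ell)$ at rate $N^{-1/2}$. For $\nu<1$ it is consistent on a fixed time span, on the event $\{\Lambda>0\}$. This concerns $b$ only, since $\mu$ also contains the compensator of the jumps. We claim no optimality for $\hat\nu$ or $\hat a$.

## 4. Conclusion

Integrated observations locate a square-root boundary at rate $n^{-1/2}\Delta^{1-\nu/2}$ and no faster. The rate is attained by Gamma kernel sums whose bandwidth is proportional to the sampling step, which is far smaller than the bandwidths used for smoothing.

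Our results determine the rate but not the efficient constant. They do not cover $\nu\ge2$, reflecting boundaries with $\sigma(\ell)>0$, or upper bounds at fixed $\Delta$. Finite-sample behaviour has not been examined.

## 5. Proofs

Replacing $X$ by $(X-\ell)/a$ and $h$ by $h/a$, we take $\ell=0$, $a=1$ and $h=\Delta/\gamma^2$, where $\gamma=\sqrt{a/\eta}$ in the original units. The constant $C$ may change from line to line. Put
$$
\xi_s=X_{s\Delta}/\Delta,\qquad\bar\sigma_s=\sigma(X_{s\Delta})/\sqrt\Delta,\qquad\bar W_s=W_{s\Delta}/\sqrt\Delta,
$$
so that $|\bar\sigma_s^2-2\xi_s|\le C\Delta\xi_s^2$.

### 5.1 Some Technical Lemmas with Proofs

Let $\mathcal L=x\partial_x^2+\nu\partial_x$ and $\phi_t(x)=t^{-\nu}e^{-x/t}$. Then $\partial_t\phi_t=\mathcal L\phi_t$. By Itô's formula and stationarity,
$$
dg(s,\xi_s)=(\partial_s+\mathcal L)g\,ds+\partial_xg\,\bar\sigma_s\,d\bar W_s+dR_s,\qquad
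E\int|dR_s|\le\int\mathcal R[g(s,\cdot)]\,ds .\tag{5.1}
$$
Here, with $G(y)=g(y/\Delta)$ and $y=X_0$,
$$
\mathcal R[g]=\Delta\,E\Big[|b(y)-\nu||G'(y)|+\tfrac12|\sigma^2(y)-2y||G''(y)|+\int|G(u)-G(y)|F(y,du)\Big].
$$
If $\partial_rw=\mathcal Lw$ for $0\le r\le1$, applying (5.1) to $w(i+1-s,\xi_s)$ on each interval $[i,i+1]$ gives
$$
\sum_{i=0}^{n-1}\{w(0,\xi_i)-w(1,\xi_i)\}=w(0,\xi_0)-w(0,\xi_n)+\int_0^n\partial_xw(\lceil s\rceil-s,\xi_s)\bar\sigma_s\,d\bar W_s+R,\tag{5.2}
$$
with $E|R|\le n\int_0^1\mathcal R[w(r,\cdot)]\,dr$.

Write $\omega(x)=(1+x)^{-\nu-1}$ and $\|g\|_*=\max_{p\le2}\sup_{x\ge0}(1+x)^{\nu+1+p}|g^{(p)}(x)|$.

**Lemma 1.** *(i) For $\lambda>0$ and $K\ge0$,*
$$
E[\omega(\lambda\xi_0);\lambda\xi_0\ge K]\le C(\Delta/\lambda)^\nu/(1+K).
$$
*In particular $E[\xi_0^pe^{-\lambda\xi_0}]\le C\Delta^\nu\lambda^{-\nu-p}$ for $p=0,1,2$.*

*(ii) For $\lambda\ge\Delta$, $\ \mathcal R[g(\lambda\,\cdot)]\le C\|g\|_*\Delta\{(\Delta/\lambda)^{\nu-\beta}+\Delta/\lambda\}$. In particular $\mathcal R[g]\le C\|g\|_*\Delta^\nu\delta_n$.*

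*(iii) For $0<\lambda\le\Delta$, $\ \mathcal R[e^{-\lambda\,\cdot}]\le C\Delta$.*

**Proof.** Let $\epsilon=\Delta/\lambda$, so that $\lambda\xi_0=X_0/\epsilon$.

(i) We have $P(X_0\le y)\le Cy^\nu$ for all $y$. The expectation is therefore at most $C\int_K^\infty|\omega'(x)|(\epsilon x)^\nu dx$.

(ii) Let $\|g\|_*=1$ and $G(y)=g(y/\epsilon)$. By Assumption 1 the first two terms in the bracket defining $\mathcal R$ are at most $C\omega(y/\epsilon)$.

For $u\ge qy$,
$$
|G(u)-G(y)|\le C\omega(y/\epsilon)\,(1\wedge|u-y|/\epsilon).
$$
These jumps contribute at most $C\epsilon^{-\beta}E[(1+X_0)\omega(X_0/\epsilon)]\le C\epsilon^{\nu-\beta}$. The last step uses (i) and the bound $y\,\omega(y/\epsilon)\le\epsilon^{\nu+1}$ for $y\ge1$.

For $u<qy$ we use $|G(u)-G(y)|\le2\omega(u/\epsilon)$. The restriction of $F(y,\cdot)$ to $[0,qy)$ has distribution function at most $Cu$, and $\omega$ is decreasing and integrable. These jumps therefore contribute at most $C\epsilon$.

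(iii) Now $\epsilon\ge1$. The first two terms are bounded, and $|G(u)-G(y)|\le1\wedge|u-y|$. Apply Assumption 2 and $EX_0<\infty$. ∎

**Lemma 2.** *In case (a) the limit $\Lambda$ exists and has the stated mean. In both cases, if $t_n>0$ is bounded and $Nt_n^\nu\to\infty$, then*
$$
\Lambda_n(t_n):=N^{-1}\sum_{i=0}^{n-1}\phi_{t_n}(\xi_i)\to\Lambda\quad\text{in }L^1 .
$$

**Proof.** Fix $\epsilon<1/2$, and put $t=t_n$ and $K=\lfloor\epsilon/\Delta\rfloor$. Apply (5.2) to $w(r,\cdot)=\sum_{l=0}^{K-1}\phi_{t+r+l}$ and divide by $N$. The left side becomes $\Lambda_n(t)-\Lambda_n(t+K)$.

By Lemma 1(i), the two end terms have $L^1$-norm at most $CK/n\le C\epsilon/T$. By Lemma 1(ii),
$$
\mathcal R[\phi_u]\le C\Delta^\nu u^{-1}\{(u\Delta)^{1-\beta}+(u\Delta)^{2-\nu}\}\qquad(u\Delta\le1),
$$
so $E|R|/N\le C(\epsilon^{1-\beta}+\epsilon^{2-\nu})$ for large $n$.

For $u,v\le1/\Delta$, Lemma 1(i) with $\lambda=1/u+1/v$ gives
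$$
E[\bar\sigma_0^2\,\phi_u'(\xi_0)\phi_v'(\xi_0)]\le C\Delta^\nu(u+v)^{-\nu-1}.
$$
The normalised stochastic integral thus has variance at most
$$
\frac CN\int_0^1\sum_{l,l'<K}(2t+2r+l+l')^{-\nu-1}dr\le\frac C{Nt^\nu}+\frac CN\sum_{l=1}^{2K}l^{-\nu}.
$$
The last term is at most $C\epsilon^{1-\nu}/T$, $C\log(1/\Delta)/T$ or $C/N$, according as $\nu<1$, $\nu=1$ or $\nu>1$.

Next, $\Lambda_n(t+K)=n^{-1}\sum_i\phi_{(t+K)\Delta}(X_{i\Delta})$. By stationarity and right continuity, it differs from $\Lambda_T^\epsilon$ by $o(1)$ in $L^1$. Hence
$$
\lim_{\epsilon\to0}\limsup_{n\to\infty}E|\Lambda_n(t_n)-\Lambda_T^\epsilon|=0 .
$$
Also $E\Lambda_T^\epsilon=E\phi_\epsilon(X_0)\to p_0\Gamma(\nu+1)$ by Assumption 3. In case (a), the display shows that $\Lambda_T^\epsilon$ is Cauchy in $L^1$ and that $\Lambda_n(t_n)$ has the same limit. In case (b), apply the ergodic theorem to $\Lambda_T^\epsilon$ for fixed $\epsilon$. ∎

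The operator $\mathcal L$ generates one half of a squared Bessel process of dimension $2\nu$. The measure $\mathfrak m(dx)=x^{\nu-1}dx/\Gamma(\nu)$ is invariant for this process, and $\int\phi_t\,d\mathfrak m=1$. Let $\mathbb Q$ denote integration with respect to its $\sigma$-finite law with initial measure $\mathfrak m$.

**Lemma 3.** *Let $\Psi(\xi)=\exp(-\int_0^s\theta(r)\xi_r\,dr)\,g(\xi_s)$, where $\theta\ge0$ is a step function and $g$ is continuous with $|g|\le C\omega$. Then $N^{-1}\sum_{i<n}\Psi(\xi_{i+\cdot})\to\Lambda\,\mathbb Q[\Psi]$ in $L^1$.*

**Proof.** First let $g(x)=e^{-\lambda x}$ with $\lambda>0$. The solution of $\psi'=\psi^2-\theta$ with $\psi(s)=\lambda$ is bounded on $[0,s]$ and bounded away from zero. The function $u(r,x)=\exp(-\nu\int_r^s\psi-\psi(r)x)$ solves $(\partial_r+\mathcal L)u=\theta xu$. By (5.1) and Lemma 1,
$$
\Psi(\xi_{i+\cdot})=u(0,\xi_i)+M_i+R_i,\qquad EM_i^2\le C\Delta^\nu,\qquad E|R_i|\le C\Delta^\nu\delta_n,
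$$
where $M_i$ is a stochastic integral over $[i,i+s]$. These integrals are orthogonal at lags of at least $s$, so $N^{-1}\sum(M_i+R_i)\to0$ in $L^1$. The function $u(0,\cdot)$ is a multiple of some $\phi_t$, and the multiple is $\int u(0,\cdot)\,d\mathfrak m=\mathbb Q[\Psi]$. Lemma 2 now applies.

For general $g$, cut it off beyond $K$ and apply Weierstrass' theorem in the variable $e^{-x}$. This gives a finite combination $\tilde g$ of $e^{-x},e^{-2x},\dots$ with
$$
|g(x)-\tilde g(x)|\le K^{-1}e^{-x}+C\omega(x)1_{\{x\ge K\}}.
$$
By Lemma 1(i) and the invariance of $\mathfrak m$, replacing $g$ by $\tilde g$ changes both sides by at most $C/K$ in $L^1$. ∎

**Lemma 4.** *For $\tau>0$ let $w^\tau(r,\cdot)=\sum_{l\ge0}(\phi_{\tau+r+l}-\phi_{1+r+l})$. Then*
$$
\partial_rw^\tau=\mathcal Lw^\tau,\qquad w^\tau(0,\cdot)-w^\tau(1,\cdot)=\phi_\tau-\phi_1,\qquad\sup_{0\le r\le1}\|w^\tau(r,\cdot)\|_*<\infty .
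$$

**Proof.** The terms of the series and their derivatives are uniformly $O(l^{-\nu-1})$, which gives the two identities. Fix $x$ and $p\le2$, and put $\psi(t)=\partial_x^p\phi_t(x)$. Then
$$
\partial_x^pw^\tau(r,x)=\int_{1+r}^{\tau+r}\sum_{l\ge0}\psi'(t+l)\,dt .
$$
Comparing the sum with $\int_t^\infty\psi'=-\psi(t)$ gives
$$
\Big|\sum_{l\ge0}\psi'(t+l)\Big|\le|\psi(t)|+\int_t^\infty|\psi''|\le|\psi(t)|+C\int_t^\infty u^{-\nu-p-2}e^{-x/(2u)}du .
$$
This is at most $C(1+x)^{-\nu-1-p}$, uniformly for $t$ in a compact subset of $(0,\infty)$. ∎

### 5.2 Technical Lemmas for the Affine Model

In this subsection $X$ follows (2.2) with $L=0$. Then $\xi$ has generator $x\partial_x^2+(\nu-kx)\partial_x$, where $k=\kappa\Delta\le1$. Its stationary law is Gamma with shape $\nu$ and rate $k$. Put $Z_i=\int_{i-1}^i\xi_s\,ds$. All constants depend on $\nu$ only.

Let $c_0=k/(e^k-1)$ and $c_1=k/(1-e^{-k})$, both of which lie in $[1/2,2]$. Let $\lambda_j=\pi^2j^2+k^2/4$. We use three independent driftless subordinators:

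- $G$, with Laplace exponent $\log(1+\theta/c_1)$;
- $A$, with Lévy density $\varpi(v)=\sum_{j\ge1}2\pi^2j^2e^{-\lambda_jv}$ and Laplace exponent $\Phi_A$;
- $B$, with Laplace exponent $\Phi_B(\theta)=\sum_{j\ge1}\log(1+\theta/\lambda_j)$.

**Lemma 5** (Pitman and Yor [19], Glasserman and Kim [7]). *Let $J$ be an independent Poisson variable with mean $c_0x$. Given $\xi_0=x$,*
$$
(\xi_1,Z_1)\overset d=\big(G_{\nu+J},\ A_{x+G_{\nu+J}}+B_{\nu+2J}\big).
$$

**Proof.** We check this form of the decomposition. The affine transform formula reads
$$
E_xe^{-\lambda\xi_1-\theta Z_1}=\exp\Big(-\nu\int_0^1\psi-x\psi(1)\Big),\qquad\psi'=\theta-k\psi-\psi^2,\quad\psi(0)=\lambda .
$$
With $u=(\theta+k^2/4)^{1/2}$, the solution is $\psi=v'/v-k/2$, where $v(t)=\cosh ut+(\lambda+k/2)u^{-1}\sinh ut$. The partial fraction expansion of $\coth$ and the product formula for $\sinh$ give
$$
\Phi_A(\theta)=u\coth u-\tfrac k2\coth\tfrac k2,\qquad e^{\Phi_B(\theta)}=\frac{\sinh u}{u}\,\frac{k/2}{\sinh(k/2)} .
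$$
With $D=c_1+\lambda+\Phi_A$, it follows that
$$
e^{-\int_0^1\psi}=c_1e^{-\Phi_B}/D,\qquad\psi(1)=\Phi_A+c_0\big(1-c_1e^{-2\Phi_B}/D\big).
$$
The transform therefore equals $e^{-x\Phi_A}E[(c_1/D)^{\nu+J}e^{-(\nu+2J)\Phi_B}]$, which is that of the stated pair. ∎

Let $\Xi=(G_1,A_{G_1}+B_2)$. Given $J=j$, the pair in Lemma 5 is the sum of $j$ independent copies of $\Xi$ and an independent vector. As $x$ varies, its law evolves as that of a driftless Lévy process with Lévy measure $\Pi=c_0\operatorname{law}(\Xi)+\delta_0\otimes\varpi(v)dv$. For regular $g(y,z)$, write $E_xg=E_xg(\xi_1,Z_1)$. Then
$$
\partial_xE_xg=E_x\mathcal Ag,\qquad\mathcal Ag=\int\{g(\cdot+w)-g\}\,\Pi(dw).\tag{5.3}
$$
Moreover,
$$
\int w\,\Pi(dw)=\Big(e^{-k},\frac{1-e^{-k}}k\Big)=(1,1)+O(k),\qquad\int(|w|+|w|^6)\,\Pi(dw)\le C.\tag{5.4}
$$

**Lemma 6.** *There are a function $\varrho$ of $B_\nu$ and functionals $Q_s$ of $A$, with $E\varrho^8\le C$ and $EQ_s^8\le C(1+s^{-7})$, such that for regular $g$*
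$$
Eg'(B_\nu)=E[g(B_\nu)\varrho],\qquad\partial_sEg(A_s)=E[g'(A_s)Q_s].
$$
*Consequently, let a regular $g(y,z)$ be evaluated at $(G_t,A_{x+G_t}+B_s)$, with $s\ge\nu$. Let $\chi$ be regular, and suppose that $t>1$ or that $\chi$ vanishes near $0$. Then*
$$
\begin{aligned}
E\,\partial_zg&=E[g\varrho],\\
E[\chi(G_t)\partial_yg]&=-E\Big[g\Big\{\chi'(G_t)+\chi(G_t)\Big(\frac{t-1}{G_t}-c_1+Q_{x+G_t}\varrho\Big)\Big\}\Big].
\end{aligned}\tag{5.5}
$$

**Proof.** In law, $B_\nu=\sum_j\Gamma_j/\lambda_j$, where the $\Gamma_j$ are independent Gamma variables with shape $\nu$ and rate 1. Fix $m$ with $m\nu>8$. The first $m$ terms sum to $\Gamma\Theta$, where $\Gamma=\sum_{j\le m}\Gamma_j$ is independent of $\Theta\ge1/\lambda_m$. Integration by parts in $\Gamma$ gives the weight $\Theta^{-1}\{1-(m\nu-1)/\Gamma\}$, which is bounded in $L^8$. Let $\varrho$ be its conditional expectation given $B_\nu$.

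Next let $\bar\varpi(v)=\int_v^\infty\varpi$. Then $\partial_sEg(A_s)=\int Eg'(A_s+v)\,\bar\varpi(v)\,dv$. By Mecke's formula this equals $E[g'(A_s)Q_s]$, where $sQ_s$ is the sum of $\bar\varpi/\varpi$ over the jumps of $A$ on $[0,s]$. Since $\bar\varpi/\varpi\le1/\lambda_1<1$, the $p$th cumulant of $Q_s$ is at most $s^{1-p}EA_1\le s^{1-p}/3$. This gives the moment bound.

The first identity in (5.5) follows because $B_s-B_\nu$ is independent of $B_\nu$. For the second, note that
$$
\frac d{dy}Eg(y,A_{x+y}+B_s)=E\,\partial_yg+E[g\,Q_{x+y}\varrho].
$$
Multiply by $\chi(y)$ and the density of $G_t$, and integrate by parts. ∎

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$
\mathcal D_xg=E_x[\chi(\xi_1)\partial_yg+\partial_zg]-\chi(x)\,\partial_xE_xg .
$$
This corresponds to shifting the average, and shifting the two hidden endpoints with it unless they are near the boundary. The next lemma is the key estimate. Shifting the average alone has a score of size $x^{-1/2}$, which is too large when $\nu\ge1$. In the joint shift the first-order terms cancel.

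**Lemma 7.** *For all $x\ge0$ and regular $g$,*
$$
|\mathcal D_xg|\le C\Big(k+\frac1{1+x}\Big)(\operatorname{Var}_xg)^{1/2}.
$$

**Proof.** *Step 1: a crude bound.* Condition on $J=j$ and apply (5.5) with $t=\nu+j$. The weights are bounded in $L^4$, uniformly in $j$ and $x$. Indeed $G_t\ge1$ wherever $\chi(G_t)\neq0$, and $E\{(t-1)/G_t\}^4\le C$ for $t\ge5$. For $x\ge1$ we also have
$$
\partial_xE_xg=E\big[g\,(J/x-c_0+Q_{x+\xi_1}\varrho)\big],
$$
and this weight is bounded in $L^4$. Taking conditional expectations given $(\xi_1,Z_1)$ yields a function $\rho_x$ with
$$
\mathcal D_xg=E_x[g\rho_x],\qquad E_x\rho_x^4\le C,\qquad E_x\rho_x=\mathcal D_x1=0 .\tag{5.6}
$$
This proves the lemma for $x\le2$.

*Step 2: cancellation.* Let $x\ge2$. By (5.3), $\mathcal D_xg=E_x\mathcal Tg$, where $\mathcal Tg=\chi(y)\partial_yg+\partial_zg-\mathcal Ag$. Taylor's formula gives
$$
\mathcal Tg=(\chi-1)\partial_yg+\Big\{(1,1)-\int w\,\Pi(dw)\Big\}\cdot\nabla g-\int\!\!\int_0^1(1-t)\,w^{\top}\nabla^2g(\cdot+tw)\,w\,dt\,\Pi(dw).\tag{5.7}
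$$
Write $E^j$ for expectation given $J=j$, and let $j\ge18$. A block of nine copies of $\Xi$ has the law of $(G_9,A_{G_9}+B_{18})$. Apply (5.5) with the constant 1 in place of $\chi$. Since $EG_9^{-8}\le C$, the block has a centred weight vector for $\nabla$ that is bounded in $L^8$.

Average these weights over each of two disjoint families of $\lfloor j/18\rfloor$ blocks. By the Marcinkiewicz–Zygmund inequality we obtain independent vectors $\zeta,\zeta'$, not depending on $g$, with
$$
E^j\nabla g=E^j[g\zeta],\qquad E^j\nabla^2g=E^j[g\,\zeta\otimes\zeta'],\qquad\|\zeta\|_8+\|\zeta'\|_8\le Cj^{-1/2}.
$$

Put $v(t)=E^jg^2(\cdot+tw)$. Since $u\le1+u^8$,
$$
v'(t)=E^j[g^2(\cdot+tw)\,w\cdot\zeta]\le v(t)+C\|g\|_\infty^2|w|^8j^{-4}.
$$
The Cauchy–Schwarz and Gronwall inequalities now give, for $t\le1$,
$$
|E^j\nabla^2g(\cdot+tw)|\le Cj^{-1}v(t)^{1/2}\le Cj^{-1}(E^jg^2)^{1/2}+Cj^{-3}|w|^4\|g\|_\infty .
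$$
With (5.4), this controls the third term of (5.7). The expectation of the second term is at most $Ck(E^jg^2)^{1/2}$ in absolute value. The first term equals $\partial_y\{(\chi-1)g\}-\chi'g$, so its expectation is bounded by
$$
C\|g\|_\infty P(G_j\le2)^{1/2}\le C\|g\|_\infty(4^j/j!)^{1/2}.
$$
Altogether,
$$
|E^j\mathcal Tg|\le C\Big(k+\frac1{1+j}\Big)(E^jg^2)^{1/2}+\frac{C\|g\|_\infty}{(1+j)^3}.
$$
This also holds for $j<18$, by Step 1 and the bound $|E^j\mathcal Ag|\le(2c_0+EA_1\,E|\varrho|)\|g\|_\infty$.

Average over $J$, using $E(1+J)^{-p}\le p!\,(c_0x)^{-p}$. We obtain
$$
|E_x[g\rho_x]|\le C(k+x^{-1})(E_xg^2)^{1/2}+Cx^{-3}\|g\|_\infty .\tag{5.8}
$$

*Step 3: truncation.* By approximation, (5.8) holds for all bounded measurable $g$. Take $g=\rho_x1_{\{|\rho_x|\le x\}}$. Then
$$
E_xg^2\le C(k+x^{-1})(E_xg^2)^{1/2}+Cx^{-2},
$$
so $E_xg^2\le C(k+x^{-1})^2$. By (5.6), $E_x[\rho_x^2;|\rho_x|>x]\le Cx^{-2}$. Hence $E_x\rho_x^2\le C(k+x^{-1})^2$. Since $\rho_x$ is centred, the lemma follows. ∎

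### 5.3 The Proof of Theorem 1

**Firstly**, we expand the four sums. Put
$$
(m_j)=(1,2,4,4),\qquad(\gamma_j)=(\gamma,\gamma,\gamma,2\gamma),\qquad\alpha_j=\gamma_j/m_j,
$$
$$
d_j=(\alpha_j\sinh\gamma_j)^\nu,\qquad\tau_j=\frac1{\alpha_j\tanh\gamma_j},\qquad D_{ji}(s)=\exp\Big(-\alpha_j^2\int_i^s\xi_u\,du\Big).
$$
Then $U_j:=d_jS_j=\sum_{i=0}^{n-4}d_jD_{ji}(i+m_j)$. The function
$$
u_j(r,x)=d_j\cosh(\alpha_jr)^{-\nu}\exp\{-x\,\alpha_j\tanh(\alpha_jr)\}
$$
solves $\partial_ru_j=\mathcal Lu_j-\alpha_j^2xu_j$, with $u_j(0,\cdot)=d_j$ and $u_j(m_j,\cdot)=\phi_{\tau_j}$. By (5.1),
$$
d_jD_{ji}(i+m_j)=\phi_{\tau_j}(\xi_i)+\int_i^{i+m_j}D_{ji}(s)\,\partial_xu_j(i+m_j-s,\xi_s)\,\bar\sigma_s\,d\bar W_s+R_{ji}.
$$
Substituting $\lambda=\alpha_j\tanh(\alpha_jr)$ and using Lemma 1(ii) and (iii),
$$
E|R_{ji}|\le C\Delta^2+C\Delta\int_\Delta^{C}\{(\Delta/\lambda)^{\nu-\beta}+\Delta/\lambda\}\,d\lambda\le C\Delta^\nu\delta_n .
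$$
If $\nu-\beta\ge1$, the last step uses $(\Delta/\lambda)^{\nu-\beta}\le\Delta/\lambda$.

Next apply (5.2) to $w^{\tau_j}$ from Lemma 4, in order to replace $\sum\phi_{\tau_j}(\xi_i)$ by $\sum\phi_1(\xi_i)$. The remainders total $O_P(N\delta_n)$, which is $o_P(\sqrt N)$ by Assumption 4. The finitely many terms at the two ends of the sample are $O_P(1)$. Therefore
$$
U_j=N\Lambda_n(1)+M_j+o_P(\sqrt N),\qquad M_j=\int_3^nH_j(s)\,\bar\sigma_s\,d\bar W_s,\tag{5.9}
$$
where
$$
H_j(s)=\partial_xw^{\tau_j}(\lceil s\rceil-s,\xi_s)+\sum_{i:\ i<s\le i+m_j}D_{ji}(s)\,\partial_xu_j(i+m_j-s,\xi_s).
$$

**Secondly**, we find the limit of the brackets. With $r=\lceil s\rceil-s$,
$$
|H_j(s)|\le C(1+\xi_s)^{-\nu-2}+Cre^{-r\xi_s/C}.\tag{5.10}
$$
Lemma 1(i) then gives
$$
E[\xi_sH_j(s)^2]\le C\Delta^\nu(1+r^{1-\nu}),\qquad
E[\Delta\xi_s^2H_j(s)^2]\le C\Delta\min\{1,(\Delta/r)^\nu\}.
$$
Because $\nu<2$, the first bound is integrable over $r\in(0,1)$ and the integral of the second is $o(\Delta^\nu)$. We may thus replace $\bar\sigma_s^2$ by $2\xi_s$ in the brackets.

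For fixed $s\in(3,4)$, the product $2\xi_sH_j(s)H_l(s)$ is a finite sum of functionals covered by Lemma 3. Dominated convergence in $s$ gives
$$
N^{-1}\langle M_j,M_l\rangle\xrightarrow{P}\Lambda\Sigma_{jl},\qquad\Sigma_{jl}=\int_3^4\mathbb Q\big[2\xi_sH_j(s)H_l(s)\big]\,ds .
$$
The matrix $\Sigma$ depends only on $(\nu,\gamma)$.

**Thirdly**, we prove mixed normality. Fix $v\in\mathbb R^4$ and write $N^{-1/2}v^\top M=\int_0^TH^n_t\,dW_t$ in the original time scale. Then $\int_0^T(H_t^n)^2dt\to\Upsilon:=\Lambda v^\top\Sigma v$ in probability. Fix $K>0$ and set $H^n$ to zero once its squared integral reaches $K$. The martingale
$$
\mathcal E^n_t=\exp\Big(\mathrm i\int_0^tH^n\,dW+\frac12\int_0^t(H^n)^2\,du\Big)
$$
is then bounded by $e^{K/2}$. We claim that $E[\zeta\mathcal E_T^n]\to E\zeta$ for every bounded function $\zeta$ of $\Lambda$.

In case (b) this is immediate, since $\zeta$ is constant. In case (a), (5.10) and Lemma 1(i) give $E|H_j(s)\bar\sigma_s|\le C\Delta^\nu r^{-\nu}$, which is integrable in $r$ because $\nu<1$. Hence
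$$
E\int_0^T|H_t^n|\,dt\le C(N\Delta)^{1/2}=C(T\Delta^\nu)^{1/2}\to0 .
$$
Thus $\mathcal E^nH^n$ is bounded in $L^2(dt\otimes P)$ and tends to zero in $L^1$, so it tends to zero weakly in $L^2$. By the Itô isometry, $\mathcal E_T^n-1=\mathrm i\int_0^T\mathcal E^nH^n\,dW$ tends to zero weakly in $L^2(P)$. This proves the claim.

On $\{\Upsilon<K\}$ the stopping has no effect, with probability tending to one. Apply the claim to $\zeta e^{-\Upsilon/2}1_{\{\Upsilon<K\}}$ and let $K\to\infty$. This gives
$$
E\big[\zeta e^{\mathrm iv^\top M/\sqrt N}\big]\to E\big[\zeta e^{-\Upsilon/2}\big].
$$
So $(M/\sqrt N,\Lambda)$ converges in law to $(\sqrt\Lambda\,\mathcal N(0,\Sigma),\Lambda)$, with the normal vector independent of $\Lambda$.

**Finally**, $d_2=2^{-\nu}d_1$, $d_3=4^{-\nu}d_1$ and $d_4=d_1\cosh^\nu\gamma$. In the original units, (2.1) therefore reads
$$
\frac{\hat\ell-\ell}\Delta=4\eta\log\frac{U_2^2}{U_1U_3},\qquad
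\hat\nu-\nu=\log_2\frac{U_1U_3^2}{U_2^3},\qquad
\frac{S_1}{S_4}=\frac{U_1}{U_4}\cosh^\nu\gamma .
$$
On $\{\Lambda>0\}$, (5.9) and Lemma 2 give
$$
\log\frac{U_j}{U_1}=\frac{M_j-M_1}{N\Lambda}+o_P(N^{-1/2}).
$$
The delta method yields the stated limit, with $V_{11}=16\eta^2v^\top\Sigma v$ for $v=(-1,2,-1,0)^\top$.

To see that $V_{11}>0$, take model (2.2) with the same $(\nu,a)$ and $\Delta=n^{-1/2}$. By equivariance the law of $\hat\ell-\ell$ does not depend on $\ell$. Theorem 2(ii), whose proof does not use Theorem 1, then rules out a degenerate limit. ∎

### 5.4 The Proof of Theorem 2

(i) By the branching property (Kawazu and Watanabe [14]), $X-\ell$ is in law the sum of the corresponding process with $L=0$ and an independent nonnegative process. Averaging a test function over the second summand preserves the numerator in $I_n$ and does not increase the denominator. We may therefore take $L=0$. In the original units $\widetilde X_i=\ell+a\Delta Z_i$, so it suffices to prove
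$$
\Big(\sum_{i=1}^nE\,\partial_i\varphi(Z)\Big)^2\le Cnk^\nu\operatorname{Var}\varphi(Z),\qquad Z=(Z_1,\dots,Z_n).\tag{5.11}
$$

Let
$$
\varphi_i(x;z_1,\dots,z_i)=E[\varphi(z_1,\dots,z_i,Z_{i+1},\dots,Z_n)\mid\xi_i=x].
$$
These functions are regular, by (5.3) and backward induction. Put
$$
g_i(y,z)=\varphi_i(y;Z_1,\dots,Z_{i-1},z),\qquad e_i=E[\chi(\xi_i)\,\partial_x\varphi_i(\xi_i;Z_1,\dots,Z_i)].
$$
The Markov property gives $E\,\mathcal D_{\xi_{i-1}}g_i=e_i+E\,\partial_i\varphi(Z)-e_{i-1}$. Since $e_n=0$,
$$
\sum_{i=1}^nE\,\partial_i\varphi(Z)=e_0+\sum_{i=1}^nE\,\mathcal D_{\xi_{i-1}}g_i .
$$
Integration by parts against the stationary density gives
$$
e_0=-E\Big[\varphi_0(\xi_0)\Big\{\chi'(\xi_0)+\chi(\xi_0)\Big(\frac{\nu-1}{\xi_0}-k\Big)\Big\}\Big].
$$
This weight is centred and bounded by $C\{k+(1+\xi_0)^{-1}\}$. The martingale decomposition of $\varphi(Z)$ gives
$$
\operatorname{Var}\varphi(Z)=\operatorname{Var}\varphi_0(\xi_0)+\sum_{i=1}^nE\operatorname{Var}_{\xi_{i-1}}g_i .
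$$
By Lemma 7 and the Cauchy–Schwarz inequality, the left side of (5.11) is at most
$$
C(n+1)\{k^2+E(1+\xi_0)^{-2}\}\operatorname{Var}\varphi(Z).
$$
Since $\nu<2$, we have $k^2\le k^\nu$ and
$$
E(1+\xi_0)^{-2}\le\frac{k^\nu}{\Gamma(\nu)}\int_0^\infty\frac{x^{\nu-1}}{(1+x)^2}\,dx\le Ck^\nu .
$$
This proves (5.11).

(ii) For regular $\varphi$ with values in $[0,1]$, the definition of $I_n$ gives $|E_\ell\varphi-E_{\ell_0}\varphi|\le|\ell-\ell_0|\sqrt{I_n}$. By approximation the same holds for indicators of Borel sets.

Let $r>0$ and $\epsilon\le1/9$. Put $m=\lfloor1/(3\sqrt\epsilon)\rfloor$ and $\ell_j=\ell_0+3j\epsilon r$ for $1\le j\le m$. The events $\{|\ell^*-\ell_j|\le\epsilon r\}$ are disjoint, so one of them has $P_{\ell_0}$-probability at most $1/m\le6\sqrt\epsilon$. Since $|\ell_j-\ell_0|\le r\sqrt\epsilon$,
$$
\inf_{|\ell-\ell_0|\le r}P_\ell(|\ell^*-\ell|\le\epsilon r)\le\big(6+r\sqrt{I_n}\big)\sqrt\epsilon .\tag{5.12}
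$$
For $\epsilon>1/9$ this is trivial. Take $r=r_n$ and use (i).

(iii) Apply (5.12) to the equivariant estimator $\hat\ell$, with $r=I_n^{-1/2}$ and $\epsilon=r_n\sqrt{I_n}$. This gives
$$
P(|\hat\ell-\ell|\le r_n)\le7(r_n^2I_n)^{1/4}.
$$
By Theorem 1 the left side stays bounded away from zero, so $\liminf r_n^2I_n>0$. ∎

### 5.5 The Proof of Theorem 3

(i) Let $t_n$ be bounded, with $Nt_n^\nu\to\infty$. On the event $\{\min_{i<n}\xi_i>3t_n\}$,
$$
\Lambda_n(t_n)\le2^\nu e^{-3/2}\Lambda_n(2t_n),\qquad\text{where }2^\nu e^{-3/2}<1 .
$$
By Lemma 2, both $\Lambda_n(t_n)$ and $\Lambda_n(2t_n)$ tend to $\Lambda$. The intersection of this event with $\{\Lambda>0\}$ therefore has probability tending to zero. As $t_n$ was arbitrary, $\min_{i<n}\xi_i=O_P(N^{-1/\nu})$ on $\{\Lambda>0\}$. Multiply by $\Delta$.

(ii) As in the proof of Theorem 2, the jumps only add a nonnegative process, so we may take $L=0$. By Lemma 5, for $\theta\ge1$,
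$$
Ee^{-\theta Z_1}\le e^{-\nu\Phi_B(\theta)}Ee^{-\xi_0\Phi_A(\theta)}\le e^{-\nu\Phi_B(\theta)}\{k/\Phi_A(1)\}^\nu\le C\Delta^\nu e^{-\sqrt\theta/C}.
$$
The last step keeps only the terms $j\le\sqrt\theta$ in $\Phi_B$. Take $\sqrt\theta=3C\log N$ and $z=\theta^{-1}\log N$. By Markov's inequality,
$$
P\big(\min_{i\le n}Z_i\le z\big)\le ne^{\theta z}Ee^{-\theta Z_1}\le C/N\to0 .
$$
Since $z=1/(9C^2\log N)$, the claim follows. ∎
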